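# The sample size needed for rank selection in high-dimensional finite mixture regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to select ranks in a mixture of $K$ multivariate linear regressions, with unknown covariance matrices and no separation between the components. Each regression matrix has $r$ singular values of order one, and at most $d$ further nonzero ones, which are of order one or of a small order $\lambda$. There are $q$ responses, and $s$ relevant predictors among $p$ Gaussian ones. We prove that the sample size needed to select the largest rank is of order $\lambda^{-2m}+\{q+s\log(ep/s)\}\lambda^{-4}$, where $m=2$ if $d=1$, and $m$ is the median of $K$, $2d$ and $2K-1$ otherwise. For the smallest rank, $m$ is replaced by $2K-1$. Hence, as soon as $K>d$, the largest rank can be found long before the matrices can be estimated at scale $\lambda$. In infinite mixtures, it is not identifiable.

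## 1. Introduction

In the multivariate linear model
$$Y=\beta X+\epsilon,\qquad Y\in\mathbb R^q,\quad X\in\mathbb R^p,$$
the rank of $\beta$ is the number of linear combinations of the predictors which act on the response. For a well-conditioned design, it can be selected once the smallest nonzero singular value exceeds a multiple of $\sqrt{(p+q)/n}$: see Bunea et al. in [3], and Bing and Wegkamp in [2]. Rank selection is combined with variable selection in [4].

Devijver, in [5], extends the latter approach to a population made of $K$ clusters, each with its own sparse and low rank matrix $\beta_k$ and its own covariance matrix $\Sigma_k$. Her procedure returns a vector of ranks, and her simulations report how well it is recovered. Her oracle inequality, however, concerns only the conditional density. Rank-penalized mixtures are also implemented by Kang et al. in [9], and Khalili et al., in [10], prove consistency of variable selection for a real response. As far as we know, the following question has not been studied. *If the clusters overlap, how many observations are needed to tell a singular value of order $\lambda$ from zero?*

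One answer is to estimate the matrices and threshold their singular values. The optimal theory for estimation is due to Heinrich and Kahn in [8], Wu and Yang in [14], and Doss et al. in [6], who treat high-dimensional location mixtures. It shows that precision $\lambda$ costs $\lambda^{-(4K-2)}$ observations.

One may hope to do better. All the matrices have rank less than $d$ if and only if the sum of the squared minors of order $d$ has mean zero, and this is a moment of order $2d$, whatever $K$ is. But each observation sees its matrix through a single product $\beta X$. Masten, in [13], shows that the joint law of the coefficients is then not identified in general. For instance, second moments give the mean of $\beta_{11}\beta_{22}+\beta_{12}\beta_{21}$, but not that of the minor $\beta_{11}\beta_{22}-\beta_{12}\beta_{21}$.

In this paper, we find the exact exponent when the singular values are either strong or weak. Let $d$ be the number of directions whose presence is in doubt. Selecting the largest rank costs $\lambda^{-2m(K,d)}$ observations, plus a term depending on the dimension, where
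$$m(K,1)=2,\qquad m(K,d)=\begin{cases}2K-1&\text{if }K\le d,\\ 2d&\text{if }d<K\le 2d,\\ K&\text{if }K>2d,\end{cases}\quad\text{for }d\ge2. \tag{1}$$
For $d\geq 2$ and large $K$, this is about the square root of the cost of estimation. No such gain is possible for the smallest rank.

The proof has three main ingredients. Two mixtures which share $K$ moments can differ only along a line of matrices. A mixture of rank one matrices can share $K-1$ moments with a mixture of rank two matrices. Finally, a Gaussian integral gives access to the Schur complements of the matrices, which removes the strong directions without estimating them.

Section 2 describes the model and its moments. Section 3 gives the procedure and the main theorem. In Section 4, we construct the least favourable mixtures. The remaining proofs are in Section 5.

## 2. The model and its moments

### 2.1. Mixture model

We observe $n$ independent copies of $(X,Y)$, where
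$$X\sim\mathcal N_p(0,I),\qquad Y\mid X=x\ \sim\ \sum_{k}\pi_k\,\mathcal N_q(\beta_kx,\Sigma_k).$$
The sum has at most $K$ terms, with $K\ge2$. The proportions $\pi_k$, the matrices $\beta_k\in\mathbb R^{q\times p}$ and the covariance matrices $\Sigma_k$ are unknown. We call $\nu=\sum_k\pi_k\delta_{\beta_k}$ the mixing measure. We denote by $\mathcal R(\nu)$ the set of the ranks of its atoms, by $R_+(\nu)$ the largest one, and by $R_-(\nu)$ the smallest one.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\sigma_1(\beta)\ge\sigma_2(\beta)\ge\dots$ are the singular values of $\beta$.

### 2.2. Bilinear moments

For a finitely supported signed measure $\tau$ on matrices, let
$$M_\ell(\tau;u,x)=\int(u^t\beta x)^\ell\,d\tau(\beta),\qquad \Delta(\tau)=\max_{0\le\ell\le2K-1}\ \sup_{|u|=|x|=1}|M_\ell(\tau;u,x)|.$$
We say that $\mu$ and $\nu$ *match up to order $m$* if $M_\ell(\nu-\mu;u,x)=0$ for all $u$, all $x$ and all $0\le\ell\le m$.

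These moments can be estimated without knowing the covariance matrices. Let $H_\ell$ be the monic Hermite polynomial of degree $\ell$, and let $u,x$ be unit vectors. Gaussian integration by parts, applied $\ell$ times in the direction $x$, gives
$$E\left[(u^tY)^\ell H_\ell(x^tX)\right]=\ell!\,M_\ell(\nu;u,x). \tag{2}$$

## 3. Sample size for rank selection

### 3.1. Framework

Fix integers $r\ge0$ and $d\ge1$, a constant $A\ge1$, and $\lambda\in(0,1]$. Let $\mathcal G(A,\lambda)$ be the set of probability measures with at most $K$ atoms, each of mass at least $1/A$, such that every atom $\beta$ satisfies:

- $\operatorname{rank}\beta\le r+d$, and $\sigma_r(\beta)\ge1/A$ if $r\ge1$;
- every singular value of $\beta$ belongs to $\{0\}\cup[\lambda/A,A\lambda]\cup[1/A,A]$.

Thus the candidate ranks are $r,\dots,r+d$, and each direction is absent, weak or strong. This includes well-conditioned matrices of size $\lambda$, as considered by Lyu and Xia in [12] for matrix-valued mixtures. Nothing is assumed on the singular vectors, or on the distances between the components.

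Our model consists of the mixtures such that $\nu\in\mathcal G(A,\lambda)$, $\|\Sigma_k\|\le A$ for all $k$, and all the $\beta_k$ vanish outside a common unknown set of at most $s$ columns. We put
$$D=q+s\log(ep/s).$$
For $T\in\{R_+,R_-,\mathcal R\}$, let $n^*(T)$ be the smallest $n$ for which some estimator equals $T(\nu)$ with probability at least $3/4$, under every mixture of the model.

### 3.2. The procedure

We split the sample into two halves. All moments are estimated from (2) by medians of means.

**Step 1: dimension reduction.** Take a $1/4$-net of the unit sphere of $\mathbb R^q$. For each set of $2s\wedge p$ coordinates of $\mathbb R^p$, take a $1/4$-net of the unit vectors supported by this set. All nets have minimal cardinality. Let $\mathcal N_1$ be the set of pairs $(u,x)$, with $u$ in the first net and $x$ in one of the others.

Among the mixing measures of the model, let $\hat\nu$ minimize the largest difference on $\mathcal N_1$ between its second moments and those estimated on the first half. Let $q_0=q\wedge K(r+d)$ and $p_0=p\wedge K(r+d)$. Choose $U\in\mathbb R^{q\times q_0}$ and $V\in\mathbb R^{p\times p_0}$ with orthonormal columns, whose ranges contain respectively the columns and the rows of all the atoms of $\hat\nu$.

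**Step 2: rank selection.** Let $\nu'$ be the image of $\nu$ by $\beta\mapsto U^t\beta V$, so that $M_\ell(\nu';u,x)=M_\ell(\nu;Uu,Vx)$. Fix a finite set $\mathcal N_2$ of pairs of unit vectors of $\mathbb R^{q_0}\times\mathbb R^{p_0}$ such that, for each $\ell\le2K-1$, a polynomial homogeneous of degree $\ell$ in $u$ and in $x$ is determined by its values on $\mathcal N_2$.

Estimate these moments of $\nu'$ on $\mathcal N_2$, using the second half. Let $\hat\nu'$ minimize the largest difference with the estimates, among the measures of $\mathcal G(2A,\lambda)$ on $\mathbb R^{q_0\times p_0}$. Return $T(\hat\nu')$.

### 3.3. Main theorem

**Theorem 3.1.** *Let $K\ge2$, $r\ge0$, $d\ge1$ and $A\ge4^K\vee2d$. For all $0<\lambda\le1/(5A)$, $q\ge r+d$ and $r+d\le s\le p$,*
$$n^*(R_+)\asymp\frac1{\lambda^{2m(K,d)}}+\frac D{\lambda^4}, \tag{3}$$
$$n^*(R_-)\asymp n^*(\mathcal R)\asymp\frac1{\lambda^{4K-2}}+\frac D{\lambda^4}, \tag{4}$$
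*where $m(K,d)$ is defined in (1), and the implied constants depend only on $(K,r,d,A)$. The procedure of Section 3.2 attains the upper bounds. The lower bounds remain true if the $\Sigma_k$ are diagonal, with entries in $[1/2,1]$.*

The proof is given in Section 5. In terms of signal strength, the threshold for the largest rank is
$$\lambda\asymp n^{-1/(2m(K,d))}+(D/n)^{1/4}.$$
The result is non-asymptotic, and $p$ may be much larger than $n$. Table 1 gives the first exponents.

*Table 1. The exponent $m$ in the term $\lambda^{-2m}$.*

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| largest rank, $d=1$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| largest rank, $d=2$ | 3 | 4 | 4 | 5 | 6 | 7 | 8 | 9 |
| largest rank, $d=3$ | 3 | 5 | 6 | 6 | 6 | 7 | 8 | 9 |
| largest rank, $d=4$ | 3 | 5 | 7 | 8 | 8 | 8 | 8 | 9 |
| smallest rank | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 |

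Formula (4) has the shape found by Doss et al. in [6] for estimation, and reducing the dimension through second moments follows their strategy. A term of order $s\log p/\lambda^4$ appears in Fan et al. [7], for detecting a sparse mixture with a real response.

The main contribution is the exponent in (3), which is smaller than $4K-2$ whenever $K>d$. This gain is not due to our restrictions on the parameters. The second pair of Section 4.1 belongs to the model, and shows that estimating $\nu$ with Wasserstein error $o(\lambda)$ still needs at least of order $\lambda^{-(4K-2)}$ observations.

**Remark 3.2.** Step 1 also selects variables. By (8) below, if $n\ge CD\lambda^{-4}$, then with probability at least $7/8$ the set
$$\Big\{j:\ \sup_{|u|=1}M_2(\hat\nu;u,e_j)>\lambda^2/(16A^3)\Big\}$$
contains no irrelevant variable, and contains every $j$ such that $\max_k|\beta_ke_j|\ge\lambda/A$.

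**Remark 3.3.** The procedure uses the constants of the model, including $\lambda$, and we make no claim on its computational cost. One may also drop the gap between weak and strong directions, and allow any singular value in $\{0\}\cup[\lambda/A,A]$. Then (4) remains true, and so does (3) when $d=1$ or $K\le d$: see Remark 5.7. For $2\le d<K$ without the gap, we only prove that the exponent lies between $2m(K,d)$ and $4K-2$.

## 4. Least favourable mixtures

We construct pairs of probability measures on $d\times d$ matrices which have different ranks and many common moments. Each measure has at most $K$ atoms. If $A\ge4^K\vee2d$, the masses are at least $1/A$ and the nonzero singular values belong to $[1/A,A]$.

### 4.1. Mixtures on a line

Let $1\le N\le2K-1$, and let $t\mapsto B(t)$ be an affine map with values in $\mathbb R^{d\times d}$. Put
$$\mu_0=2^{1-N}\sum_{j\text{ odd}}\binom Nj\delta_{B(j)},\qquad\nu_0=2^{1-N}\sum_{j\text{ even}}\binom Nj\delta_{B(j)},$$
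where $0\le j\le N$. A finite difference of order $N$ vanishes on polynomials of degree less than $N$. Hence $\mu_0$ and $\nu_0$ match up to order $N-1$. We use two choices.

- Take $N=(2K-1)\wedge2d$ and $B(t)=\operatorname{diag}(t-1,t-3,\dots,t-2d+1)$. All the atoms of $\mu_0$ have rank $d-1$, and all those of $\nu_0$ have rank $d$.
- Take $N=2K-1$ and $B(t)=(t-1)I_d$. Then $R_-(\mu_0)=0$ and $R_-(\nu_0)=d$.

### 4.2. Mixtures on two circles

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega$ be uniform on the $K$ solutions of $\omega^K=(-1)^{K+1}$. Let $\mu_0$ and $\nu_0$ be the respective laws of the real linear maps
$$x\mapsto x+\omega\bar x\qquad\text{and}\qquad x\mapsto x+\omega x.$$
The first map is the identity plus a reflection, so its singular values are $2$ and $0$. The second one has two singular values equal to $|1+\omega|\ge2\sin(\pi/2K)\ge2/K$.

In both cases, $u^t\beta x=\operatorname{Re}(\bar ux)+\operatorname{Re}(\omega\zeta)$ for some $\zeta$ of modulus $|u||x|$ which does not depend on $\omega$. The $\ell$th power is a combination of $\omega^{-\ell},\dots,\omega^\ell$. If $\ell<K$, only the constant term survives averaging, and it depends on $\zeta$ only through $|\zeta|$. Hence the two measures match up to order $K-1$. For $d>2$, we add the diagonal block $I_{d-2}$, and the ranks become $d-1$ and $d$.

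If $\omega$ is instead uniform on the unit circle, then $\beta x$ is uniform on the circle of centre $x$ and radius $|x|$ under both measures. An infinite mixture of rank one regressions can therefore have exactly the same law as an infinite mixture of rank two regressions.

## 5. Appendices

We prove an exact statement on moments in Section 5.1, and make it quantitative in Section 5.2. The upper and lower bounds of Theorem 3.1 follow in Sections 5.3 and 5.4. Note that $m(K,d)\le2K-1$, and that $m(K,d)$ is nondecreasing in $d$.

### 5.1. The number of moments which determine the largest rank

**Theorem 5.1.** *Let $\mu$ and $\nu$ be finite positive measures on $\mathbb R^{q\times p}$, with at most $K$ atoms each, which match up to order $m(K,d)$. If all the atoms of $\mu$ have rank less than $d$, so do all the atoms of $\nu$. If $p\wedge q\ge d$, this is false for the order $m(K,d)-1$.*

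We use the following consequence of the Vandermonde determinant.

**(V)** A nonzero signed measure on a line which annihilates the polynomials of degree at most $m$ has at least $m+2$ atoms.

The next lemma is a known Cayley–Bacharach property, see Bastianelli et al. [1]. We include a proof.

**Lemma 5.2.** *If a signed measure $\tau$ on $\mathbb R^2$ has at most $2m+1$ atoms and annihilates the polynomials of degree at most $m$, then its atoms are collinear.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Suppose that the atoms are not collinear. Let $L=\{h=0\}$, with $h$ affine, be a line containing as many atoms as possible, hence at least two.

The measure $h\tau$ is nonzero, has at most $2m-1$ atoms, and annihilates the polynomials of degree at most $m-1$. Its atoms are collinear by induction, and there are at least $m+1$ of them by (V). By maximality, $L$ also contains at least $m+1$ atoms of $\tau$. These two sets of atoms are disjoint, so $\tau$ has at least $2m+2$ atoms, a contradiction. ∎

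*Proof of Theorem 5.1.* The sharpness follows from the first pair of Section 4.1 and, for $d\geq2$, from Section 4.2.

Let $m=m(K,d)$ and $\tau=\nu-\mu$. We may assume that $\tau\ne0$. Its support $Z$ has at most $2K$ points, and $\beta\mapsto u^t\beta x$ is injective on $Z$ for a dense set of pairs $(u,x)$.

If $d=1$, then $M_2(\nu;u,x)=M_2(\mu;u,x)=0$ for all $(u,x)$, so $\nu$ is concentrated at $0$. If $m=2K-1$, the image of $\tau$ by an injective projection contradicts (V). There remains the case $m=K\vee2d$.

We claim that $Z$ lies on a line. Take $(u,x)$ in the dense set, and any $u'$. Powers of linear forms span the polynomials. Therefore the image of $\tau$ by $\beta\mapsto(u^t\beta x,u'^t\beta x)$ annihilates the polynomials of degree at most $m$. As $2K\le2m$, Lemma 5.2 shows that the image of $Z$ is collinear. The same holds for $\beta\mapsto(u^t\beta x,u^t\beta x')$.

Hence, if $B\neq0$ and $B'$ are differences of points of $Z$,
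$$(u^tBx)\,B'x=(u^tB'x)\,Bx,\qquad(u^tBx)\,u^tB'=(u^tB'x)\,u^tB. \tag{5}$$
By continuity, (5) holds for all $(u,x)$. It still holds if $B'$ is replaced by $B''=B'-cB$. Choose $u_0,x_0$ with $u_0^tBx_0\ne0$, and $c$ such that $u_0^tB''x_0=0$. The second identity gives $u_0^tB''=0$. The first one then gives $(u_0^tBx)B''x=0$ for all $x$, so $B''=0$. This proves the claim.

For suitable $(u,x)$, the function $u^t\beta x$ is an affine coordinate on this line. Thus $\tau$ annihilates *every* polynomial of degree at most $m$ in the entries of $\beta$. Let $P$ be the sum of the squared minors of order $d$. Its degree is $2d\le m$, so $\int P\,d\nu=\int P\,d\mu=0$. As $P\ge0$, it vanishes at every atom of $\nu$. ∎

### 5.2. Separation of the moments

In this section $p$ and $q$ are fixed, and constants may depend on $(p,q,K,r,d,A)$.

**Theorem 5.3.** *There is $c>0$ such that, for all $\lambda\in(0,1]$ and $\mu,\nu\in\mathcal G(A,\lambda)$:*

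*(a) if $R_+(\mu)\ne R_+(\nu)$, then $\Delta(\nu-\mu)\ge c\lambda^{m(K,d)}$;*

*(b) if $\mathcal R(\mu)\ne\mathcal R(\nu)$, then $\Delta(\nu-\mu)\ge c\lambda^{2K-1}$.*

Part (a) does not follow from Theorem 5.1 by rescaling, because the distances between atoms may be of any order between $\lambda$ and $1$. We first replace the atoms by Schur complements, which are all $O(\lambda)$.

#### 5.2.1. Interpolation and localization

**Lemma 5.4.** *Let $\mathcal C$ be a convex set of matrices of norm at most $A$, and let $\tau$ be a signed measure with at most $2K$ atoms, all in $\mathcal C$. Let either $u,x$ be real and $g$ smooth on $\mathbb R$, or $u,x$ be complex and $g$ entire. Then*
$$\Big|\int g(u^t\beta x)\,d\tau(\beta)\Big|\le C\,\Delta(\tau)\,(1+|u||x|)^{2K-1}\max_{j\le2K-1}\ \sup_{\beta\in\mathcal C}|g^{(j)}(u^t\beta x)|.$$

*Proof.* Let $t_1,\dots,t_N$ be the values of $u^t\beta x$ at the atoms, with repetitions. At these points, $g$ equals its Newton interpolation polynomial
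$$\sum_{j<N}g[t_1,\dots,t_{j+1}]\prod_{i\le j}(t-t_i).$$
By the Hermite–Genocchi formula, the divided difference of order $j$ is bounded by the supremum of $|g^{(j)}|$ on the convex hull of the $t_i$.

By homogeneity and equivalence of norms on polynomials, $|M_\ell(\tau;u,x)|\le C\Delta(\tau)(|u||x|)^\ell$ for $\ell\le2K-1$, also for complex vectors. Moreover $|t_i|\le A|u||x|$. Expanding the product of order $j$, its integral is at most $C\Delta(\tau)(|u||x|)^j$ in modulus. ∎

**Lemma 5.5.** *Let $\tau_i=\sum_{k=1}^Nw_{i,k}\delta_{\beta_{i,k}}$, $i\ge1$, be signed measures, with $N\le2K$, $\|\beta_{i,k}\|\le A$ and $\beta_{i,k}\to a_k$ as $i\to\infty$. Let $\tau_i'$ be the sum of the terms such that $a_k=a_1$. Then $\Delta(\tau'_i)=O(\Delta(\tau_i))$.*

*Proof.* Choose $(u_0,x_0)$ such that $u_0^ta_kx_0\ne u_0^ta_1x_0$ whenever $a_k\ne a_1$. Let $\chi$ be a smooth compactly supported function, equal to $1$ near $u_0^ta_1x_0$ and to $0$ near the other values.

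For large $i$, and all $(u,x)$ in a fixed small ball around $(u_0,x_0)$, we have $M_\ell(\tau_i';u,x)=\int g(u^t\beta x)\,d\tau_i$ with $g(t)=t^\ell\chi(t)$. By Lemma 5.4, this is $O(\Delta(\tau_i))$ uniformly on the ball. We conclude by equivalence of norms on polynomials of bounded degree. ∎

#### 5.2.2. Schur complements

Let $1\le\rho<p\wedge q$. Write $\beta$ in four blocks, with $\beta_{11}$ of size $\rho\times\rho$, and put
$$\mathcal C_\rho=\{\beta:\ \|\beta\|\le A,\ \beta_{11}+\beta_{11}^t\succeq I/A\},\qquad S(\beta)=\beta_{22}-\beta_{21}\beta_{11}^{-1}\beta_{12}.$$
The set $\mathcal C_\rho$ is convex, and $\det\beta_{11}>0$ on it. For a measure $\tau$ on $\mathcal C_\rho$, let $\tilde\tau$ be the image by $S$ of the measure $(\det\beta_{11})^{-1}\tau$. For $\rho=0$, we put $S(\beta)=\beta$ and $\tilde\tau=\tau$.

**Lemma 5.6.** *If $\tau$ has at most $2K$ atoms, all in $\mathcal C_\rho$, then $\Delta(\tilde\tau)\le C\Delta(\tau)$.*

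*Proof.* Recall the complex Gaussian integral: if $G$ has a positive definite Hermitian part and $f,g\in\mathbb C^\rho$, then
$$\pi^{-\rho}\int_{\mathbb C^\rho}\exp(-\bar w^tGw+\bar w^tf+g^tw)\,dw=\frac{\exp(g^tG^{-1}f)}{\det G}.$$
Let $u\in\mathbb C^{q-\rho}$ and $x\in\mathbb C^{p-\rho}$ have norm at most one. Put $u_w=(-\bar w,u)$ and $x_w=(w,x)$. Then
$$u_w^t\beta x_w=-\bar w^t\beta_{11}w-\bar w^t\beta_{12}x+u^t\beta_{21}w+u^t\beta_{22}x,$$
and therefore
$$\frac{\exp(u^tS(\beta)x)}{\det\beta_{11}}=\pi^{-\rho}\int_{\mathbb C^\rho}\exp(u_w^t\beta x_w)\,dw. \tag{6}$$
On $\mathcal C_\rho$, the real part of $u_w^t\beta x_w$ is at most $-|w|^2/(2A)+2A|w|+A$. Integrate (6) against $\tau$, and apply Lemma 5.4 to the exponential function for each $w$. We get
$$\Big|\int e^{u^tSx}\,d\tilde\tau(S)\Big|\le C\Delta(\tau)\int_{\mathbb C^\rho}(2+|w|^2)^{2K-1}e^{-|w|^2/(2A)+2A|w|+A}\,dw=C'\Delta(\tau).$$
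For real unit vectors $u,x$, the entire function $z\mapsto\sum_\ell M_\ell(\tilde\tau;u,x)z^\ell/\ell!$ is thus bounded by $C'\Delta(\tau)$ on the unit disc. Cauchy's inequalities give the result. ∎

#### 5.2.3. Proof of Theorem 5.3

*(a)* Let $m=m(K,d)$. If the claim fails, there are $\lambda_i\in(0,1]$ and $\mu_i,\nu_i\in\mathcal G(A,\lambda_i)$ such that $R_+(\mu_i)<R_+(\nu_i)$ and $\Delta(\nu_i-\mu_i)=o(\lambda_i^m)$. After extraction, the numbers of atoms are constant, the atoms and their masses converge, and $R=R_+(\nu_i)$ is constant.

Let $b_i$ be one of these converging atoms of $\nu_i$, of rank $R$. Let $a$ be its limit, and $\rho=\operatorname{rank}a\ge r$. Let $\mu_i'$ and $\nu_i'$ be the parts of $\mu_i$ and $\nu_i$ carried by the atoms which tend to $a$. By Lemma 5.5,
$$\Delta(\nu_i'-\mu_i')=o(\lambda_i^m).$$
The mass of $\nu_i'$ is at least $1/A$, so the moment of order $0$ shows that $\mu_i'\ne0$. Thus $a$ is a limit of matrices of rank less than $R$, and $d'=R-\rho$ satisfies $1\le d'\le d$.

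Since $\lambda_i/A\le\sigma_{\rho+1}(b_i)\to0$, we have $\lambda_i\to0$. So the nonzero singular values of $a$ are at least $1/A$. After orthogonal changes of bases, $a=\operatorname{diag}(a_{11},0)$, where $a_{11}$ is diagonal with entries at least $1/A$. For large $i$, the atoms of $\mu_i'$ and $\nu_i'$ are then in $\mathcal C_\rho$. By Lemma 5.6, or trivially if $\rho=0$,
$$\Delta(\tilde\nu_i'-\tilde\mu_i')=o(\lambda_i^m). \tag{7}$$

For each of these atoms, write
$$\beta=\begin{pmatrix}I&0\\ \beta_{21}\beta_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}\beta_{11}&0\\0&S(\beta)\end{pmatrix}\begin{pmatrix}I&\beta_{11}^{-1}\beta_{12}\\0&I\end{pmatrix}.$$
The outer factors tend to the identity, $\beta_{11}\to a_{11}$, and $S(\beta)\to0$. Hence $\sigma_j(S(\beta))=(1+o(1))\sigma_{\rho+j}(\beta)$ for all $j\geq1$. Moreover $\sigma_{\rho+1}(\beta)\to0$, so this singular value is eventually at most $A\lambda_i$.

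The matrices $S(\beta)/\lambda_i$ are therefore bounded. After extraction, the images of $\tilde\mu_i'$ and $\tilde\nu_i'$ by $S\mapsto S/\lambda_i$ converge to finite positive measures $\mu_\infty$ and $\nu_\infty$, with at most $K$ atoms each. By (7), they match up to order $m\ge m(K,d')$.

All the atoms of $\mu_\infty$ have rank less than $d'$. But the limit of $S(b_i)/\lambda_i$ has positive mass under $\nu_\infty$, and its $d'$th singular value is at least $1/A$. This contradicts Theorem 5.1.

*(b)* Up to exchanging the measures, $\nu$ has an atom $b$ whose rank is not in $\mathcal R(\mu)$. By Weyl's inequality, $\|b-a\|\ge\lambda/A$ for every atom $a$ of $\mu$.

The function $(B_1,\dots,B_K)\mapsto\max_{|u|=|x|=1}\min_k|u^tB_kx|$ is continuous and positive on the compact set of $K$-tuples of matrices of norm one. So there are unit vectors $u,x$ such that $|u^t(b-a)x|\ge c\lambda$ for all these $a$. The images of $\mu$ and $\nu$ by $\beta\mapsto u^t\beta x/A$ are then at Wasserstein distance $W_1\ge c\lambda/A^2$.

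Proposition 1 of Wu and Yang [14] states that two probability measures on $[-1,1]$, with at most $K$ atoms each, whose first $2K-1$ moments differ by at most $\delta$, satisfy $W_1\le CK\delta^{1/(2K-1)}$. Taking $\delta=\Delta(\nu-\mu)$ gives (b). ∎

**Remark 5.7.** The proof of (b) does not use the gap between weak and strong singular values, and (b) implies (a) if $K\le d$. If $d=1$, the gap is not needed for (a) either. Indeed $\rho=r$, so the entries of $a_{11}$ are at least $1/A$ by assumption, and $\tilde\mu_i'$ is concentrated at $0$. The second moment in (7) then gives $\|S(b_i)\|=o(\lambda_i)$, which is a contradiction. Section 5.3 applies unchanged to the model without gap, and lower bounds pass to a larger model. This proves Remark 3.3.

### 5.3. Upper bounds

From now on, constants depend only on $(K,r,d,A)$. In each cluster, $u^tY$ is a centred Gaussian variable of variance at most $A^2+A$. So the variables in (2) have bounded variance for $\ell\le2K-1$.

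For a variable of variance $v$, $\alpha\le1/2$ and $n\ge C\log(1/\alpha)$, the median of means has error at most $C\sqrt{v\log(1/\alpha)/n}$ with probability at least $1-\alpha$, see [11]. By a union bound, on a finite set $\mathcal N$ of pairs and for $n\ge C\log(2|\mathcal N|)$, all our estimates have error at most $C\sqrt{\log(2|\mathcal N|)/n}$ with probability at least $7/8$.

**Step 1.** We have $\log(2|\mathcal N_1|)\le CD$. By definition of $\hat\nu$, with probability at least $7/8$, we have $|M_2(\hat\nu-\nu;u,x)|\le C\sqrt{D/n}$ on $\mathcal N_1$.

This function is a quadratic form in $u$ and in $x$, and it involves at most $2s\wedge p$ coordinates of $x$. The norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net. Applying this in each variable, we get, for $n\ge CD\lambda^{-4}$ with $C$ large enough,
$$\sup_{|u|=|x|=1}|M_2(\hat\nu-\nu;u,x)|\le\frac{\lambda^2}{16A^3}. \tag{8}$$

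If $U^tu=0$ or $V^tx=0$, then $M_2(\hat\nu;u,x)=0$. As $\pi_k\ge1/A$, inequality (8) gives $|u^t\beta_kx|\le\lambda/(4A)$ for such unit vectors. Consequently
$$\|\beta_k-UU^t\beta_kVV^t\|\le\|(I-UU^t)\beta_k\|+\|\beta_k(I-VV^t)\|\le\frac\lambda{2A}.$$
The nonzero singular values of $\beta_k$ are at least $\lambda/A$, and a compression does not increase singular values. So, for all $j$,
$$\sigma_j(\beta_k)/2\le\sigma_j(U^t\beta_kV)\le\sigma_j(\beta_k).$$
Thus $\nu'\in\mathcal G(2A,\lambda)$ and $\mathcal R(\nu')=\mathcal R(\nu)$.

**Step 2.** We work conditionally on the first half, on the event (8). By definition of $\hat\nu'$ and equivalence of norms, $\Delta(\hat\nu'-\nu')\le C/\sqrt n$ with probability at least $7/8$.

The dimensions $p_0$ and $q_0$ are at most $K(r+d)$. So Theorem 5.3 applies, with $2A$ in place of $A$, and with a constant free of $p$ and $q$. It gives $R_+(\hat\nu')=R_+(\nu')$ if $n\ge C\lambda^{-2m(K,d)}$, and $\mathcal R(\hat\nu')=\mathcal R(\nu')$ if $n\ge C\lambda^{-(4K-2)}$. Both steps succeed with probability at least $3/4$. ∎

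### 5.4. Lower bounds

Suppose that $T$ takes one value under a law $P_0$ of the sample, and another value under each law of a family. Let $P_1$ be an average of this family. An estimator which is correct with probability $3/4$ forces the total variation distance between $P_0$ and $P_1$ to be at least $1/2$. Hence
$$1+\chi^2(P_1,P_0)\ge2. \tag{9}$$
It is enough to consider $R_+$ and $R_-$, since $\mathcal R$ determines $R_-$.

#### 5.4.1. The term free of the dimension

We use the classical moment matching bound, as in [14]. Let $\mu_0,\nu_0$ be one of the pairs of Section 4, matching up to order $N-1$. Take $\Sigma_k=I$ and regression matrices $\operatorname{diag}(I_r,\lambda B,0)$, where $B$ has law $\mu_0$ or $\nu_0$. Both mixtures belong to the model. Only the middle block of $d$ predictors and $d$ responses is informative.

Let $\bar B$ be the mean of $\mu_0$. Subtracting $\lambda\bar BX$ from the responses of this block preserves the divergence and the matching. So we may assume that $\mu_0$ is centred and that $\|B\|\le2A$.

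Fix $X=x\in\mathbb R^d$ and put $z=4A^2\lambda^2|x|^2$. Let $f_0$ and $f_1$ be the two conditional densities of the response with respect to $\gamma=\mathcal N_d(0,I)$. By Jensen's inequality,
$$f_0(y)=\int\exp\left(\lambda y^tBx-\lambda^2|Bx|^2/2\right)d\mu_0(B)\ge e^{-z/2}.$$
With $\tau=\nu_0-\mu_0$,
$$\int(f_1-f_0)^2d\gamma=\sum_{\ell\ge0}\frac{\lambda^{2\ell}}{\ell!}\iint\langle Bx,B'x\rangle^\ell\,d\tau(B)\,d\tau(B')\le4z^Ne^z.$$
Indeed, the inner integral is $M_\ell(\tau;B'x,x)$, which vanishes for $\ell<N$.

The conditional $\chi^2$ divergence is thus at most $4z^Ne^{3z/2}$. Since $\lambda\le1/(5A)$, its expectation in $X$ is at most $C\lambda^{2N}$. For the whole sample, $1+\chi^2\le\exp(Cn\lambda^{2N})$, and (9) gives $n\ge c\lambda^{-2N}$. Section 4 provides $N=m(K,d)$ for $R_+$, and $N=2K-1$ for $R_-$.

#### 5.4.2. The dimension term

Under $P_0$, there is one component, with matrix $\operatorname{diag}(I_r,0)$ and covariance $I$. The alternatives have two components of mass $1/2$, with matrices $\operatorname{diag}(I_r,\pm\lambda uv^t)$ for unit vectors $u,v$. So $R_+$ and $R_-$ both pass from $r$ to $r+1$. We discard the first $r$ predictors and responses, which are not informative.

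We consider two families, indexed by a unit vector $\theta$. Let $L_\theta$ be the likelihood ratio of one observation, and put $a=\lambda^2\langle\theta,\theta'\rangle$, so that $|a|\le1/4$.

- Take $u=\theta$, $v=e_1$ and $\Sigma_k=I$. Then
$$E_0[L_\theta L_{\theta'}]=E\cosh(aX_1^2)=\tfrac12\left\{(1-2a)^{-1/2}+(1+2a)^{-1/2}\right\}\le(1-4a^2)^{-1/2}\le e^{4a^2}.$$
- Take $u=e_1$, $v=\theta$ and $\Sigma_k=\operatorname{diag}(1-\lambda^2,1,\dots,1)$. Mehler's formula gives $L_\theta=\sum_{j\text{ even}}\lambda^jH_j(Y_1)H_j(\theta^tX)/j!$. Hence
$$E_0[L_\theta L_{\theta'}]=(1-a^2)^{-1}\le e^{4a^2}.$$

To draw $\theta$, take $h$ disjoint blocks of $l$ coordinates. In each block independently, put the value $\pm h^{-1/2}$ at one position, with uniform sign and position, and zeros elsewhere. Let $\Lambda=\log(el)$. For every real $y$,
$$1+(\cosh y-1)/l\le\exp(2y^2/\Lambda).$$
Indeed, if $|y|\ge\Lambda/2$, the left side is at most $e^{|y|}\le e^{2y^2/\Lambda}$. Otherwise, $(\cosh y-1)/l\le\frac12y^2e^{1-\Lambda/2}\le y^2/\Lambda$.

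For two independent draws, it follows that $E\exp(t\langle\theta,\theta'\rangle)\le\exp\{2t^2/(h\Lambda)\}$. Let $G$ be an independent standard Gaussian variable. If $n\le h\Lambda/(64\lambda^4)$, then
$$1+\chi^2\le E\,e^{4n\lambda^4\langle\theta,\theta'\rangle^2}=E\,e^{\sqrt{8n}\,\lambda^2G\langle\theta,\theta'\rangle}\le\Big(1-\frac{32n\lambda^4}{h\Lambda}\Big)^{-1/2}\le\sqrt2,$$
which contradicts (9).

In the first family, take $h=q-r$ and $l=1$. Then $h\Lambda\ge q/(r+1)$. In the second one, take $h=s-r$ and $l=\lfloor(p-r)/(s-r)\rfloor$. Then $h\Lambda\ge s\log(ep/s)/(2r+2)$. In both cases at most $s$ columns are nonzero. Therefore $n\ge cD\lambda^{-4}$, which completes the proof of Theorem 3.1. ∎
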